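# Absence of a Hard Phase in Bayesian Classification with Unimodal Priors, Sigmoidal Activations and Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, a sparse prior can open a hard phase, where belief propagation (BP) misses the Bayes-optimal performance. We prove that this does not happen in a broad class of two-class problems. The teacher is a perceptron with standard Gaussian inputs. Its weights are i.i.d. from any unimodal law of finite variance, which may have an atom at the mode. Its activation is monotone, and either is symmetric and concave on the positive half-line or has log-concave class probabilities. First, we show that the replica symmetric equations define a contraction with the universal factor $3/\pi$. We deduce that, in the thermodynamic limit and at every sample ratio, $t$ updates of BP reproduce the exact predictive distribution within an expected Kullback–Leibler divergence $(3/\pi)^t$. The margin is narrow: BP can fail with three labels, or with a slab density proportional to $|u|^p$ for any $p>\pi-3$. Finally, for unimodal slabs with $k$ relevant components out of $N$, where $1\ll k\ll N$, and of order $k\ln(N/k)$ examples, a thresholding iteration attains the same bound.

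**Keywords:** Bayes prediction, belief propagation, sparse classification, hard phase, unimodality

## 1. Introduction

In tasks such as diagnosis from microarray data, an input $x\in\mathbb R^N$ has thousands of components, and few of them bear on its label $y=\pm1$. Suppose that the rule has a parameter $w$ drawn from a known prior. Given examples $D^M=\{(x^\mu,y^\mu)\}_{\mu\le M}$, the best classifier chooses the more probable label under the predictive distribution

$$P(y|x,D^M)=\int P(y|x,w)\,P(dw|D^M).\tag{1}$$

A prior that sets most weights to zero lets this classifier discard irrelevant components. The price is a sum over exponentially many supports.

Uda and Kabashima [1] studied this sparse Bayesian classifier for the perceptron. They evaluated its error by the replica method and derived a belief propagation (BP) algorithm costing $O(NM)$ per update. Since the stationary conditions of its macroscopic dynamics are the replica symmetric (RS) equations, they concluded that BP is nearly optimal when the sparsity is correctly specified.

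This conclusion needs one more fact. The RS equations may have several solutions, and BP may stop at the wrong one. The range of parameters where it does is called the *hard phase*. A hard phase occurs for the perceptron with binary weights [2], and for the very prior of ref. [1] when the outputs are linear [3].

Our aim is to prove that the conclusion of ref. [1] is correct, and to find the reason. Throughout, inputs are standard Gaussian and weights are i.i.d. with finite variance. The terms *unimodal* and *sigmoidal* are defined in section 2.

- For every unimodal prior, every sigmoidal activation and every ratio $\alpha=M/N$, the RS equations have a unique solution (Theorem 1).
- Under these assumptions, as $N\to\infty$, BP computes (1) with an error that decays geometrically in the number of updates, at a rate independent of the model. It also computes the posterior marginals (Theorem 2).
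- A slight violation of unimodality, or a third label, can create a hard phase (Theorem 3).
- For unimodal slabs, a tractable algorithm remains optimal when $1\ll k\ll N$ components are relevant and $M$ is proportional to $k\ln(N/k)$ (Theorem 4).

The reason lies in two exponents. For a unimodal prior, the estimation error cannot fall faster than the power $3/2$ of the signal-to-noise ratio. For a sigmoidal activation, that ratio cannot grow faster than the power $2/\pi$ of the inverse error. Their product is $3/\pi<1$.

Much of the framework of ref. [1] has since been made rigorous. The algorithm is now called generalized approximate message passing [4], and its macroscopic dynamics are given by state evolution [5–7]. Barbier et al. [2] proved the RS formula and showed that BP is optimal when state evolution reaches the global optimizer of the RS potential. This condition is checked model by model. For the Gauss–Bernoulli perceptron, numerical solutions show no transition [2, 8], but we know of no earlier proof even for that family.

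For $k\ll N$, Luneau, Barbier and Macris [9] obtained the mutual information for bounded slabs when $k\asymp N^{1-\lambda}$ with $\lambda<1/9$. For discrete slabs they found the estimation error and conjectured the generalization error. Takeuchi [10] established state evolution for sublinear sparsity. Theorem 4 matches an algorithm to the exact Bayes limit.

Section 2 specifies the model. Section 3 proves the two exponent bounds. Section 4 establishes the optimality of BP and its limits. Section 5 treats extremely sparse rules, and section 6 is a summary.

## 2. Sparse Bayesian Classifier

The inputs are independent $\mathcal N(0,I_N)$ vectors and form the rows of an $M\times N$ matrix $X$. Labels are drawn independently from

$$P(y=+1|x,w)=f(x\cdot w),\qquad w_l=u_l/\sqrt N,\tag{2}$$

where the $u_l$ are i.i.d. with a nondegenerate law $P_0$ and $\mathbb Eu^2=1$. This normalization can always be arranged by rescaling $f$. The student uses the teacher's prior, so (1) is optimal among all classifiers.

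We call $P_0$ **unimodal** if, for some $u_0$, it is the sum of an atom at $u_0$ (possibly of mass zero) and a density that is nondecreasing to the left of $u_0$ and nonincreasing to the right. An example is the pruning prior $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$ of ref. [1], for any $\rho\in(0,1]$. Its continuous part, the *slab*, may be replaced by a centered uniform, Laplace or finite-variance Student density.

We call $f:\mathbb R\to[0,1]$ **sigmoidal** if it is nondecreasing, nonconstant, and satisfies one of the following conditions.

- **(S)** $f(z)+f(-z)=1$ for $z\ne0$, and $f$ is concave on $(0,\infty)$.
- **(L)** Both $f$ and $1-f$ are log-concave.

Class (S) describes $y=\operatorname{sign}(z+\xi)$ with any symmetric unimodal noise $\xi$, followed by label flips with probability $\kappa\in[0,1/2)$. It contains the activation $\kappa+(1-2\kappa)\mathbf 1\{z>0\}$ used in ref. [1]. Class (L) contains the logistic, probit and step functions with arbitrary thresholds, so it allows unbalanced classes.

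Two scalar channels describe the large system. Let $Z$ be an independent standard Gaussian variable, with density $\phi$ and distribution function $\Phi$.

The first channel is $r=u+Z/\sqrt\gamma$. Denote its posterior by $\pi_\gamma(du|r)$, its posterior mean by $\eta_\gamma(r)$, its minimum mean square error by $\operatorname{mmse}(\gamma)$, and its mutual information by $\mathcal I(\gamma)$.

In the second channel, $\omega\sim\mathcal N(0,1-v)$, $z=\omega+\sqrt vZ$, and $y=+1$ with probability $f(z)$. Put

$$F_v(+1|\omega)=\mathbb Ef(\omega+\sqrt vZ)=1-F_v(-1|\omega),\qquad g_v(y,\omega)=\partial_\omega\ln F_v(y|\omega),$$

$$J(v)=\mathbb Eg_v(y,\omega)^2,\qquad B(v)=-\mathbb E\ln F_v(y|\omega),\qquad \epsilon(v)=\mathbb E\min_yF_v(y|\omega).\tag{3}$$

The function $J$ is positive on $(0,1]$, and $B$ is continuous on $[0,1]$. For fixed $v,\gamma>0$,

$$-\ln F_v(y|\omega)\le C(1+\omega^2),\quad |g_v(y,\omega)|\le C(1+|\omega|),\quad|\eta_\gamma(r)|\le C(1+|r|).\tag{4}$$

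The first bound holds because each label has probability bounded below on some interval of $z$. The other two follow from Jensen's inequality, which gives $vg_v^2=\mathbb E[Z|y,\omega]^2\le-2\ln F_v$ and $(r-\eta_\gamma(r))^2\le\int(r-u)^2P_0(du)$.

We also use

$$\mathcal I'=\tfrac12\operatorname{mmse},\qquad B'=\tfrac12J,\qquad J'(v)=-\mathbb E\big[\partial_\omega^2\ln F_v(y|\omega)\big]^2.\tag{5}$$

The first identity is from ref. [11]. For the others, let $\mathcal L=-\partial_v+\frac12\partial_\omega^2$. This operator annihilates $F=F_v(y|\cdot)$ and $F'$, so

$$\mathcal L(F\ln F)=F'^2/(2F),\qquad \mathcal L(F'^2/F)=F[(\ln F)'']^2.$$

All these functions are bounded when $v$ is bounded away from zero. Now apply $\frac d{dv}\mathbb E\psi(v,\omega)=-\mathbb E\mathcal L\psi$ and sum over $y$.

## 3. Analysis of the Replica Symmetric Equations

The RS equations are the stationary conditions of

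$$\gamma_t=\alpha J(v_t),\qquad v_{t+1}=\operatorname{mmse}(\gamma_t),\qquad v_0=\operatorname{Var}u.\tag{6}$$

Up to normalization, $v$ and $\gamma$ are the quantities $C-Q$ and $\hat Q$ of ref. [1]. We bound the two steps of (6) separately.

### 3.1 Exponent of the Prior

**Lemma 1.** *If $P_0$ is unimodal, then $\gamma^{3/2}\operatorname{mmse}(\gamma)$ is nondecreasing.*

*Proof.* Translate the mode to zero. For $c\ge1$, the density $q$ of the continuous part satisfies $q(u/c)/c\ge q(u)/c$, and dilation preserves the atom. Hence $\operatorname{Law}(cu)\ge c^{-1}\operatorname{Law}(u)$ as measures. For every estimator $\eta$ it follows that

$$\mathbb E\big[c\sqrt\gamma u-\eta(c\sqrt\gamma u+Z)\big]^2\ge c^{-1}\,\mathbb E\big[\sqrt\gamma u-\eta(\sqrt\gamma u+Z)\big]^2.$$

Minimizing over $\eta$ gives $c^2\gamma\operatorname{mmse}(c^2\gamma)\ge c^{-1}\gamma\operatorname{mmse}(\gamma)$. ∎

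### 3.2 Exponent of the Activation

We compare every activation with the noiseless step. Let $\lambda(t)=\phi(t)/\Phi(-t)$. We use the standard facts that $1/\lambda(t)=\int_0^\infty e^{-ts-s^2/2}ds$ is convex, and that $\lambda(t)-t$ is positive, decreasing, and less than $1/t$ for $t>0$. Define

$$j_0(t)=\lambda(t)\lambda(-t),\qquad s_0(t)=\lambda(t)-\lambda(-t)-t.$$

**Lemma 2.** *For $t\ge0$,*

$$s_0(t)\ge0,\qquad(\lambda(t)-t)^2\le2/\pi,\qquad j_0(t)+s_0(t)^2\le2/\pi.\tag{7}$$

*Proof.* The middle inequality follows from $\lambda(0)^2=2/\pi$. Integrating the planar Gaussian density outside $[-t,t]^2$ in polar coordinates gives

$$4\Phi(t)\Phi(-t)=\frac4\pi\int_0^{\pi/4}e^{-t^2\sec^2\vartheta/2}\,d\vartheta.$$

Taking logarithmic derivatives shows that $\lambda(t)-\lambda(-t)$ is $t$ times a weighted mean of $\sec^2\vartheta$. The weight decreases as $\sec^2\vartheta$ increases, so this mean lies between $1$ and the unweighted mean $4/\pi$. Thus $0\le s_0\le t/3$.

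Since $(\ln j_0)'=s_0-t$, we obtain $j_0\le(2/\pi)e^{-t^2/3}$. The bound $(2/\pi)e^{-t^2/3}+t^2/9$ on $j_0+s_0^2$ is convex in $t^2$. It equals $2/\pi$ at $t=0$ and is less than $0.613<2/\pi$ at $t=2$. This settles $t\le2$. For $t\ge2$ we have $j_0<0.17$ and $s_0\le1/t\le1/2$. ∎

**Lemma 3.** *If $f$ is sigmoidal, then for $0<v\le1$,*

$$0\le-vJ'(v)\le\frac2\pi J(v),\qquad J(v)\le\frac2\pi v^{-2/\pi}.$$

*Proof.* Fix $v$ and put $F(t)=F_v(+1|\sqrt v\,t)$. If $\nu$ is the Stieltjes measure of $f(\sqrt v\,\cdot)$, then

$$F(t)=f(-\infty)+\int\Phi(t-\xi)\,\nu(d\xi).$$

Define

$$a=\frac{F'}{1-F},\quad b=\frac{F'}F,\quad h=-\frac{F''}{F'},\quad j=ab,\quad s=a-b-h.$$

Then $a'=a(a-h)$ and $b'=-b(b+h)$. Under the weights $F$ and $1-F$, the two values $(\ln F)''$ and $(\ln(1-F))''$ have mean $-j$ and variance $js^2$. Therefore, with $t\sim\mathcal N(0,(1-v)/v)$, eqs. (3) and (5) read

$$vJ(v)=\mathbb Ej,\qquad-v^2J'(v)=\mathbb E[j(j+s^2)].\tag{8}$$

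*A pointwise bound.* Let $\langle\cdot\rangle$ be the average under the probability measure proportional to $\phi(t-\xi)\nu(d\xi)$. Then $h=\langle t-\xi\rangle$ and $h'=1-\langle\xi^2\rangle+\langle\xi\rangle^2$. Jensen's inequality gives

$$\frac{1-F}{F'}\ge\Big\langle\frac1{\lambda(t-\xi)}\Big\rangle\ge\frac1{\lambda(h)},$$

and $F/F'$ is treated in the same way. Hence

$$a\le\lambda(h),\qquad b\le\lambda(-h),\qquad h'\le1.\tag{9}$$

The expression $ab+(a-b-h)_+^2$ increases with $a$ and is convex in $b$. It is therefore bounded by its value at $a=\lambda(h)$ and either $b=0$ or $b=\lambda(-h)$. By (7),

$$j+s_+^2\le2/\pi\quad\text{whenever }h\ge0.\tag{10}$$

Reflection replaces $(a,b,h,s)$ by $(b,a,-h,-s)$. In particular, $j\le2/\pi$ everywhere.

*Case (L).* By Prékopa's theorem, $F$ and $1-F$ are log-concave, so $a\ge h$ and $b\ge-h$. By reflection we may assume $h\ge0$. If $s\ge0$, eq. (10) gives $j+s^2\le2/\pi$. If $s<0$, then $a\in[h,b+h]$. On this interval $ab+(a-b-h)^2$ is convex in $a$ and equals $b(b+h)$ at both ends. Using (9) and $s_0\ge0$,

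$$j+s^2\le\lambda(-h)\big(\lambda(-h)+h\big)\le j_0(h)\le2/\pi.$$

The derivative bound follows from (8).

*Case (S).* Here $j+s^2$ can be large, and we must integrate. The measure $\nu$ is a mixture of $\delta_0$ and uniform measures on symmetric intervals. Consequently $h\ge0$ on $[0,\infty)$, $j$ is even, and $s$ is odd. The equations for $a'$ and $b'$ give

$$j'=j(s-h),\qquad s'=s(s+h)+2j-h',$$

and therefore

$$j(j+s^2)=\tfrac12(js)'+\tfrac12jh'.$$

For $R\ge0$ put

$$G(R)=\int_0^Rj\Big(\frac2\pi-j-s^2\Big)dt=\int_0^Rj\Big(\frac2\pi-\frac{h'}2\Big)dt-\frac12j(R)s(R).$$

Where $s(R)\le0$, the second expression and (9) give $G(R)\ge0$. On each maximal interval where $s>0$, the first expression and (10) show that $G$ is nondecreasing, and $s$ vanishes at the left endpoint. Thus $G\ge0$ everywhere. A centered Gaussian law is a mixture of uniform laws on symmetric intervals, so (8) again gives the derivative bound. The case $v=1$ follows by continuity.

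Finally, $J(1)=j(0)\le2/\pi$. Integrating the derivative bound from $v$ to $1$ proves the last assertion. ∎

### 3.3 Uniqueness of the Solution

Write $\theta=3/\pi=0.9549\ldots$

**Theorem 1.** *Let $P_0$ be unimodal with $\mathbb Eu^2=1$, let $f$ be sigmoidal, and let $\alpha>0$. The map $v\mapsto\operatorname{mmse}(\alpha J(v))$ is nondecreasing and contracts the distance $|\ln v-\ln v'|$ on $(0,1]$ by the factor $\theta$. It has a unique fixed point $v_*$, and the iterates (6) satisfy*

$$0\le v_t-v_*\le\theta^t,\qquad0\le B(v_t)-B(v_*)\le\theta^t.\tag{11}$$

*Proof.* In logarithmic coordinates, $\operatorname{mmse}$ and $J$ are nonincreasing with Lipschitz constants $3/2$ and $2/\pi$. Banach's theorem gives the fixed point. Since $v_*\le v_0\le1$, we have $v_*\le v_t\le v_*^{1-\theta^t}$.

Now use $x^{1-e}-x\le e$ for $x,e\in[0,1]$. Taking $x=v_*$ gives the first bound. Taking $x=v_*^{1-2/\pi}$, together with (5) and Lemma 3, gives

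$$B(v_t)-B(v_*)\le\frac{v_t^{1-2/\pi}-v_*^{1-2/\pi}}{\pi-2}\le\theta^t.\qquad∎$$

## 4. Optimality of the BP-Based Algorithm

### 4.1 Belief Propagation

Start from $\hat w^0=\mathbb Ew$ and $g^{-1}=0$. With scalar functions acting componentwise, iterate

$$\begin{aligned}\omega^t&=X\hat w^t-v_tg^{t-1},& g^t&=g_{v_t}(y,\omega^t),\\ r^t&=\sqrt N\Big(\hat w^t+\frac{X^{\mathsf T}g^t}{MJ(v_t)}\Big),&\hat w^{t+1}&=\frac{\eta_{\gamma_t}(r^t)}{\sqrt N}.\end{aligned}\tag{12}$$

This is the low-cost algorithm of ref. [1], written for a general prior and with deterministic coefficients. Its belief about $u_l$ is $\pi_{\gamma_t}(\cdot|r_l^t)$, and its prediction is

$$p^t(y|x)=F_{v_t}\Big(y\,\Big|\,\frac{x\cdot\hat w^t}{\max(1,|\hat w^t|)}\Big).\tag{13}$$

The denominator equals one with probability tending to one. It serves only to keep expectations bounded.

### 4.2 Gaussian Fields and Self-Averaging

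Let $N\to\infty$ with $M/N\to\alpha$. The state evolution theorem [4–7] concerns recursions of the form (12) with Lipschitz nonlinearities, whose memory coefficients are the expected derivatives of those nonlinearities. The input nonlinearity may depend on i.i.d. side information. For fixed $t$, the empirical laws of the fields converge in probability, in quadratic Wasserstein distance, to Gaussian channels determined by moments of the nonlinearities.

In our case these moments are

$$\mathbb E\eta_\gamma^2=\mathbb Eu\eta_\gamma=1-\operatorname{mmse}(\gamma),\qquad\mathbb E\eta_\gamma'=\gamma\operatorname{mmse}(\gamma),$$

$$\mathbb Eg_v^2=-\mathbb E\partial_\omega g_v=v^{-1}\mathbb E[g_v\,(z-\omega)]=J(v),\qquad\mathbb E[g_v\,\omega]=0,$$

and the conclusion reads

$$\frac1N\sum_l\delta_{(u_l,r_l^t)}\to\operatorname{Law}(u,u+Z/\sqrt{\gamma_t}),\qquad|\hat w^t|^2\to1-v_t,\qquad\hat w^t\cdot w\to1-v_t.\tag{14}$$

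Our nonlinearities need not be Lipschitz, but (14) follows by approximation. Write $y=\operatorname{sign}(f(z)-V)$ with $V$ uniform on $[0,1]$. By (4), the nonlinearities have linear growth, and they are almost surely continuous under the limiting laws. Truncate and mollify them, keeping a common growth bound, and run the resulting Lipschitz recursion on the same $X$. Its limiting laws converge to those above as the smoothing is removed. So do its memory coefficients, by Gaussian integration by parts. The only degenerate case is $\omega^0=0$, where the coefficient multiplies $\hat w^0=0$.

An almost surely continuous function of linear growth preserves $L^2$ convergence, and $\|X\|=O(\sqrt N)$ with probability tending to one. By induction on $t$, the mean square distance between the fields of the two recursions vanishes when $N\to\infty$ and then the smoothing is removed. This proves (14).

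Given $w$ and $\hat w^t$, the expected logarithmic loss of (13) is a bounded function of their inner products, continuous at the limit. Hence, on a fresh example,

$$-\mathbb E\ln p^t(y|x)\to B(v_t).\tag{15}$$

We will also reveal each $u_l$ independently with probability $\delta<1$, and let BP use the revealed values as its estimates. Then $v_0$ and $\operatorname{mmse}$ in (6) are multiplied by $1-\delta$, and the first limit in (14) also holds among the unrevealed components. The contraction is unaffected. Denote its fixed point by $v_*(\alpha,\delta)$ and put $\gamma_*=\alpha J(v_*)$.

### 4.3 Performance Analysis and Link to the Exact Posterior

**Theorem 2.** *In model (2), let $P_0$ be unimodal with $\mathbb Eu^2=1$, let $f$ be sigmoidal, and let $M/N\to\alpha\in(0,\infty)$. Then, for every $t$,*

$$\limsup_{N\to\infty}\mathbb E\operatorname{KL}\big(P(\cdot|x,D^M)\,\big\|\,p^t(\cdot|x)\big)\le(3/\pi)^t.\tag{16}$$

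*The Bayes-optimal generalization error tends to $\epsilon(v_*)$, and the excess error of BP is asymptotically at most $\sqrt2\,(3/\pi)^{t/2}$. Moreover,*

$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E\big\|P(u_1\in\cdot\,|D^M)-\pi_{\gamma_t}(\cdot|r_1^t)\big\|_{\rm TV}=0.\tag{17}$$

For a pruning prior, (17) says in particular that BP computes the posterior probability that a given component is relevant.

*Proof.* We use an area argument of the kind developed in refs. [12, 13]. BP supplies both an upper and a lower bound on the mutual information, and Theorem 1 makes them coincide.

*Two bounds.* Let $H_\mu=H(y|x,D^\mu)$, which is nonincreasing in $\mu$. Let $H_\infty=H(y|x,w)$, which tends to $B(0)$. Let $S$ contain each index $l\ge2$ independently with probability $\delta$, and put

$$K_N(\delta)=I(u_1;D^M,S,u_S).$$

This is nondecreasing in $\delta$. Apply the chain rule first over the examples, and then over the weights ordered by independent uniform times:

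$$\frac1NI(w;D^M)=\frac1N\sum_{\mu<M}(H_\mu-H_\infty)=\int_0^1K_N(\delta)\,d\delta.$$

No predictor has expected logarithmic loss below $H_\mu$. Equation (15), followed by $t\to\infty$, therefore gives $\limsup H_{\lfloor\alpha'N\rfloor}\le B(v_*(\alpha',0))$ for every $\alpha'>0$.

On the other hand, the field $r_1^t$ is a function of $(D^M,S,u_S)$. By (14) and exchangeability, $(u_1,r_1^t)$ converges in law to the first scalar channel. Data processing and lower semicontinuity of mutual information give $\liminf K_N(\delta)\ge\mathcal I(\gamma_*(\alpha,\delta))$. Fatou's lemma now yields

$$\begin{aligned}\int_0^1\mathcal I(\gamma_*(\alpha,\delta))\,d\delta&\le\liminf\frac{I(w;D^M)}N\\&\le\limsup\frac{I(w;D^M)}N\le\int_0^\alpha[B(v_*(\alpha',0))-B(0)]\,d\alpha'.\end{aligned}\tag{18}$$

*The bounds coincide.* Consider the RS potential

$$\Psi(v,\gamma;\alpha,\delta)=(1-\delta)\mathcal I(\gamma)+\alpha[B(v)-B(0)]-\gamma v/2,\tag{19}$$

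and let $\psi(\alpha,\delta)$ be its value at $(v_*,\gamma_*)$. By (5), this point is stationary. By the contraction, $\ln v_*$ and $\ln\gamma_*$ are Lipschitz functions of $\ln\alpha$ and $\ln(1-\delta)$. Thus $\psi$ is locally Lipschitz, with

$$\partial_\alpha\psi=B(v_*)-B(0),\qquad\partial_\delta\psi=-\mathcal I(\gamma_*).$$

For $\alpha\le1$, monotonicity gives $\gamma_*(\alpha,0)\le\alpha J(v_*(1,0))$. Hence $\psi(\alpha,0)\to0$ as $\alpha\to0$.

As $\delta\to1$, we have $v_*\le1-\delta$ and $\gamma_*v_*\le\alpha v_*^{1-2/\pi}\to0$. Also $\mathcal I(\gamma_*)\le\frac12\ln(1+\gamma_*)=O(|\ln(1-\delta)|)$. Hence $\psi(\alpha,\delta)\to0$. Both ends of (18) therefore equal $\psi(\alpha,0)$.

*Prediction.* Monotonicity of $H_\mu$ gives, for $e>0$,

$$\liminf(H_M-H_\infty)\ge\frac{\psi(\alpha+e,0)-\psi(\alpha,0)}e.$$

Letting $e\to0$ shows that $H_M\to B(v_*)$. The divergence in (16) equals $-\mathbb E\ln p^t-H_M$, so (16) follows from (11) and (15). The claims on classification errors follow from Pinsker's inequality and $\mathbb E\min_yp^t(y|x)\to\epsilon(v_t)$.

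*Marginals.* We have $eK_N(0)\le I(w;D^M)/N-\int_e^1K_N\,d\delta$. Letting $N\to\infty$ and then $e\to0$ gives $\limsup K_N(0)\le\mathcal I(\gamma_*)$.

Let $\ell(u,r)$ be the logarithm of the density of $\pi_{\gamma_t}(\cdot|r)$ with respect to $P_0$. Then $|\ell|\le C(1+u^2+r^2)$, and its mean in the scalar channel is $\mathcal I(\gamma_t)$. If $\bar r$ is $r_1^t$ clipped to $[-R,R]$, then

$$\mathbb E\operatorname{KL}\big(P(u_1\in\cdot\,|D^M)\,\|\,\pi_{\gamma_t}(\cdot|\bar r)\big)=K_N(0)-\mathbb E\ell(u_1,\bar r).$$

Let $N\to\infty$, using uniform integrability, and then $R\to\infty$. The probability of clipping vanishes. By Pinsker's inequality, the $\limsup$ in (17) is at most $\{[\mathcal I(\gamma_*)-\mathcal I(\gamma_t)]/2\}^{1/2}$, which tends to zero as $t\to\infty$. ∎

### 4.4 Unknown Hyperparameters

**Corollary.** *One algorithm, using polynomially many arithmetic operations and knowing neither $P_0$ nor $f$, has generalization error tending to $\epsilon(v_*)$ in every model covered by Theorem 2.*

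*Proof.* Consider all finite recursions of the form (12) with rational coefficients and rational piecewise linear nonlinearities. Let each be followed by a rule $\operatorname{sign}(x\cdot\hat w-c)$ with $c\in\mathbb Q\cup\{\pm\infty\}$. For each model, the continuity argument of section 4.2 shows that these procedures come arbitrarily close to the error $\epsilon(v_*)$.

Train the $O(M)$ procedures whose descriptions have at most $\log_2M$ bits, holding out $\lceil\sqrt M\rceil$ examples. Choose the best on the held-out examples. The ratio $\alpha$ is unchanged, and Hoeffding's inequality shows that the selection costs $o(1)$ in error. ∎

### 4.5 Return of the Hard Phase

The smallness of $1-3/\pi$ is a property of the problem. For $p\ge0$, let $U$ have density proportional to $|u|^p$ on $[-\bar\tau,\bar\tau]$, with $\bar\tau$ chosen so that $\mathbb EU^2=1$. Put

$$P_{\rho,p}=(1-\rho)\delta_0+\rho\operatorname{Law}(U/\sqrt\rho).$$

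The definitions of $F_v$, $g_v$, $J$ and $B$, and eqs. (4)–(6) and (12)–(15), apply unchanged to the three-valued label below.

**Theorem 3.**

*(i) Let $0\le p<\pi-3$. Suppose that $P_0$ consists of an atom at zero and a density $q$ such that $q(u)/|u|^p$ is nonincreasing in $|u|$ on each half-line. Then Theorems 1 and 2 hold with $(3+p)/\pi$ in place of $3/\pi$.*

*(ii) Suppose either that $p>\pi-3$ and $y=\operatorname{sign}z$, or that $p=0$ and $y=\operatorname{sign}(z)\mathbf 1\{|z|>1/2\}$. For $P_0=P_{\rho,p}$ with $\rho$ small enough, there is an open interval of $\alpha$ on which the divergence in (16) has $\liminf$ at least a positive constant independent of $t$.*

*Proof.* (i) This is generalized unimodality in the sense of ref. [14]. It gives $\operatorname{Law}(cu)\ge c^{-1-p}\operatorname{Law}(u)$ for $c\ge1$. Lemma 1 then holds with exponent $(3+p)/2$, and unimodality was used nowhere else.

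(ii) Put $L=\ln(1/\rho)$ and $\gamma=2\rho L/\tau^2$. We first show that, as $\rho\to0$,

$$\operatorname{mmse}(\gamma)\to m(\tau):=\mathbb E[U^2\mathbf 1\{|U|\le\tau\}].\tag{20}$$

The rescaled observation $R=\sqrt\gamma\,r$ is $\sqrt{2L}\,U/\tau+Z$ for a relevant component and $Z$ otherwise. Hard thresholding at $(1+e)\sqrt{2L}$, followed by $e\to0$, gives the upper bound. The posterior probability of relevance is at most $\rho\exp(R^2/2)/(1-\rho)$, which vanishes when $|U|<\tau$. Since $U$ is bounded, this gives the lower bound.

Let $A(\gamma)=\gamma/J(\operatorname{mmse}(\gamma))$. By (20), for $\tau\le\bar\tau$,

$$\frac{A(\gamma)}{2\rho L}\to\frac1{\tau^2J(m(\tau))},\qquad m(\tau)=(\tau/\bar\tau)^{3+p}.$$

As $\tau\uparrow\bar\tau$, the logarithmic slope of the denominator tends to $2-(3+p)|J'(1)|/J(1)$. For the sign label, (8) gives $|J'(1)|/J(1)=2/\pi$. For the three-valued label, (5) and Jensen's inequality give

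$$|J'(1)|/J(1)\ge J(1)=2\phi(1/2)^2/\Phi(-1/2)>0.8.$$

The slope is negative in both cases. Hence $A$ is not nondecreasing when $\rho$ is small.

We can therefore choose $\gamma_a<\gamma_b<\gamma_c$ such that $\gamma_a$ maximizes $A$ on $[0,\gamma_c]$ and $A(\gamma_c)<A(\gamma_a)=:\alpha_a$. For $\alpha\le\alpha_a$, induction in (6) gives $v_t\ge\operatorname{mmse}(\gamma_a)$ for all $t$.

For bounded priors and these discrete labels, Theorem 1 of ref. [2] states that $I(w;D^M)/N\to\inf_v\sup_\gamma\Psi(v,\gamma;\alpha,0)$. Since $\mathcal I$ is concave and unbounded, this limit equals $\inf_{\gamma\ge0}i(\gamma,\alpha)$, where $i(\gamma,\alpha)=\Psi(\operatorname{mmse}(\gamma),\gamma;\alpha,0)$. By (5), $\partial_\gamma i$ has the sign of $A(\gamma)-\alpha$. Thus

$$\min_{\gamma\le\gamma_b}i(\gamma,\alpha)>i(\gamma_c,\alpha)$$

at $\alpha=\alpha_a$, and by continuity also nearby. There the infimum may be restricted to $\gamma\ge\gamma_b$, so its slope in $\alpha$ is at most $B(\operatorname{mmse}(\gamma_b))-B(0)$. Monotonicity of $H_\mu$ gives

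$$\limsup H_M\le B(\operatorname{mmse}(\gamma_b))<B(\operatorname{mmse}(\gamma_a)).$$

Together with (15), this proves the claim for $\alpha$ slightly below $\alpha_a$. ∎

## 5. Application to Extremely Sparse Rules

The microarray problem of ref. [1] has far fewer examples than components. This motivates a second limit, which Theorem 2 does not cover. Let

$$w_l=c_lU_l/\sqrt k,\qquad c_l\sim\text{Bernoulli}(k/N),$$

with all variables independent. Assume that $U$ has a density unimodal about zero and that $\mathbb EU^2=1$. With $L=\ln(N/k)$, take

$$k\to\infty,\qquad L\to\infty,\qquad M/(kL)\to\beta\in(0,\infty).\tag{21}$$

Define $m(\tau)$ as in (20), and replace (6) by

$$\tau_{t+1}^2=\frac2{\beta J(v_t)},\qquad v_{t+1}=m(\tau_{t+1}),\qquad v_0=1,\quad\tau_0=\infty.\tag{22}$$

If $q$ is the density of $U$, then $m(\tau)/\tau^3=\int_{-1}^1s^2q(\tau s)\,ds$ is nonincreasing. By Lemma 3, eq. (22) is again a contraction with factor $3/\pi$. It has a unique fixed point $(v_*,\tau_*)$, and (11) holds. The same two exponents show that $\tau^2J(m(\tau))$ is strictly increasing.

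The algorithm now needs no memory term. Start from $\hat w^0=0$ and compute

$$r^t=\hat w^t+\frac{X^{\mathsf T}g_{v_t}(y,X\hat w^t)}{MJ(v_t)}.\tag{23}$$

Obtain $\hat w^{t+1}$ by keeping the $\lfloor k\,\mathbb P(|U|>\tau_{t+1})\rfloor$ entries of $r^t$ of largest modulus and setting the rest to zero. Predict by (13). This is iterative hard thresholding for binary outputs [15, 16], run with the Bayesian score and a growing support.

**Theorem 4.** *For this prior, standard Gaussian inputs and any sigmoidal $f$, algorithm (23) satisfies (16) in the limit (21). The Bayes-optimal generalization error tends to $\epsilon(v_*)$, where $v_*$ is the fixed point of (22).*

*Proof.* As in Theorem 2, it suffices to prove (15) and $\liminf H_M\ge B(v_*)$. Write $w^{>\tau}$ for the part of $w$ on which $\sqrt k|w_l|>\tau$. Random error terms are understood in probability.

*The algorithm.* We show by induction that $|\hat w^t-w^{>\tau_t}|\to0$, which implies (15). Put $w^\circ=w^{>\tau_t}$, $g^\circ=g_{v_t}(y,Xw^\circ)$ and $\tau=\tau_{t+1}$.

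There are $e^{O(kL)}$ sets of at most $3k$ columns. The Gaussian operator norm bound therefore gives $\max_{|S|\le3k}\|X_S\|=O(\sqrt M)$. Hence $|X(\hat w^t-w^\circ)|=o(\sqrt M)$. By continuity and (4), the score vector in (23) differs from $g^\circ$ by $o(\sqrt M)$. Replacing it by $g^\circ$ changes $r^t$ by $o(1)$ in norm, uniformly on sets of $3k$ components.

The vector $g^\circ$ depends on $X$ only through $Xw^\circ$ and $X(w-w^\circ)$. Project $X^{\mathsf T}g^\circ$ onto the span of these two directions and onto its complement. The law of large numbers and the moments in section 4.2 then give

$$r^t=w+\sigma\zeta+o(1)$$

uniformly on such sets. Here $\zeta$ is a standard Gaussian vector independent of $w$, and $\sigma=|g^\circ|/(MJ(v_t))$ satisfies $2kL\sigma^2\to\tau^2$.

On the support of $w$, the noise $\sigma\zeta$ has squared norm $O(1/L)$. Moreover,

$$\mathbb E\sum_l(|\zeta_l|-\sqrt{2L})_+^2\le Ne^{-L}=k.$$

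Consequently, uniformly on sets of $3k$ components, $r^t$ is within $o(1)$ of a vector $r^\circ$ that equals $w$ on the support of $w$ and is bounded by $\tau/\sqrt k$ elsewhere. Any $o(k)$ entries of $r^\circ$ have norm $o(1)$, because $U^2$ is integrable.

Let $\hat S$ be the selected set and $S_+$ the support of $w^{>\tau}$. Their sizes differ by $o(k)$, so the selection rule gives

$$\sum_{l\in\hat S}\big((r_l^\circ)^2-\tau^2/k\big)\ge\sum_{l\in S_+}(w_l^2-\tau^2/k)-o(1).$$

Terms outside $S_+$ are nonpositive. Thus $\sum_{l\in S_+\setminus\hat S}(w_l^2-\tau^2/k)=o(1)$. Since $|U|$ has no atom at $\tau$, the two sets differ in $o(k)$ places. This completes the induction.

*The lower bound.* Fix $0<\tau<\tau_*$ and choose $\beta'>\beta$ with $\beta'\tau^2J(m(\tau))\le2$. Put $v=m(\tau)$. Give the student $M'=\lceil\beta'kL\rceil$ examples and also the vector $w^\circ=w^{>\tau}$. We show that these examples do not improve on the prediction $F_v(y|x\cdot w^\circ)$.

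Let $\mathbf y$ be the vector of labels, and define

$$Q=\prod_{\mu\le M'}F_v(y^\mu|x^\mu\cdot w^\circ),\qquad\mathcal K=\mathbb E\ln\frac{P(\mathbf y|X,w^\circ)}Q.$$

Put $B_N=-\mathbb E\ln F_v(y|x\cdot w^\circ)$, which tends to $B(v)$. By the chain rule,

$$\mathcal K=\sum_{\mu<M'}\big[B_N-H(y|x,D^\mu,w^\circ)\big].$$

The terms are nonnegative and nondecreasing, so

$$(M'-M)(B_N-H_M)\le\mathcal K.\tag{24}$$

It remains to show that $\mathcal K=o(M)$. We use the Jensen step familiar from channel resolvability [17]. Let $d=w-w^\circ$ have support $T$. The probability $P(\mathbf y|X,w^\circ)$ is the likelihood averaged over a copy $\tilde d$ of $d$, drawn independently given $w^\circ$. This copy vanishes on the support of $w^\circ$. Its other components are independent, and each is nonzero with probability at most $e^{-L}$.

Columns of $X$ outside the support of $w$ are independent of the labels and of the other columns. Move their expectation inside the logarithm, and split the average according to $A=T\cap\operatorname{supp}\tilde d$. This gives

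$$\mathcal K\le\mathbb E\ln\sum_{A\subset T}e^{-|A|L}\,\frac{R_A}Q,$$

where $R_A$ is a probability distribution of $\mathbf y$ that depends on $X$ only through $Xw^\circ$ and the columns in $A$. Given these variables and $w$, the true distribution of $\mathbf y$ is

$$P_A=\prod_{\mu\le M'}F_{|d_{T\setminus A}|^2}\big(y^\mu\,|\,x^\mu\cdot(w^\circ+d_A)\big).$$

Hence $\mathbb E[R_A/P_A\,|\,w]\le1$. A second application of Jensen's inequality gives

$$\mathcal K\le k\ln2+\mathbb E\max_{A\subset T}\big[\ln(P_A/Q)-|A|L\big].\tag{25}$$

With probability tending to one, $|w|=1+o(1)$, $|T|\le2k$, and the empirical counts and squared norms below each threshold are uniformly close to their limits. Fix such a $w$. Then $\ln(P_A/Q)$ is a sum of $M'$ i.i.d. terms with uniformly exponential tails. The upper tail is controlled by (4). For the lower tail, a binary label has conditional probability below $e^{-s}$ with probability at most $2e^{-s}$. By Bernstein's inequality, replacing all $2^{|T|}$ sums by their means costs $O(\sqrt{Mk}+k)=o(M)$ in expectation.

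By continuity, the mean of one term is $B(v)-B(|d_{T\setminus A}|^2/|w|^2)+o(1)$, uniformly in $A$. For fixed $|A|$, this is largest when $A$ contains the largest entries of $d$. So take $A=\{l:\tau'<\sqrt k|w_l|\le\tau\}$ with $0\le\tau'\le\tau$. By (5), the mean of the bracket in (25) is then

$$kL\,\mathbb E\Big[\Big(\frac{\beta'}2U^2J(m(|U|))-1\Big)\mathbf 1\{\tau'<|U|\le\tau\}\Big]+o(M).$$

The integrand is nonpositive, because $s^2J(m(s))$ is increasing in $s$.

For the remaining $w$, the maximum in (25) is at most $-\ln Q$, whose conditional mean is at most $CM(1+|w|^2)$. Since $|w|^2\to1$ in $L^1$, these $w$ contribute $o(M)$. Thus $\mathcal K=o(M)$, and (24) gives $\liminf H_M\ge B(m(\tau))$. Letting $\tau\uparrow\tau_*$ finishes the proof. ∎

## 6. Summary

For standard Gaussian inputs, i.i.d. unimodal weights of finite variance and sigmoidal activations, Bayesian classification has no hard phase. The RS equations contract with factor $3/\pi$. In the thermodynamic limit, BP therefore computes the predictive distribution and the posterior marginals at every sample ratio. This confirms the optimality asserted in ref. [1] and extends it to a nonparametric family of models. For unimodal slabs with $1\ll k\ll N$ and $M$ proportional to $k\ln(N/k)$, the same contraction makes a thresholding iteration optimal.

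Two limitations remain. Theorem 3 shows that BP can fail just outside this family, but it does not exclude other efficient algorithms there. Also, the proofs use isotropic inputs. Which input correlations preserve the absence of a hard phase is an open question, and it is the one most relevant to real data.
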